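# Learning Sparse Multi-Index Models under an Unknown Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a response $Y$ depends on a Gaussian vector $X\in\mathbb R^p$ only through a few linear combinations $W^TX$. We study how to recover these combinations in polynomial time when the link is unknown, the covariance matrix of $X$ is unknown and arbitrary, and the sample size is far below $p$. We give a procedure that alternates between estimating Hermite moments and solving $\ell_1$-penalized convex programs. Let $s$ be the generative leap exponent of the link, and let $\rho(b)$ be the correlation with every index direction that can be achieved with $\ell_1$ budget $b$. We prove that, up to logarithmic factors, $N=\max_b b^2/\rho(b)^{2s}$ observations suffice, where $b$ runs from one until $\rho(b)$ is close to one. No eigenvalue or incoherence condition is needed. For $k$ active covariates with a well-conditioned covariance block, $N=\mathcal O(k^s)$ however the other covariates are correlated. The main tool is a convexity lemma showing that the procedure cannot stall. We also prove a low-degree lower bound of order $N\log p$ for isotropic designs with $k\le p^{1/2-\Omega(1)}$. It holds for every link and every pattern of coefficient magnitudes.

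## 1 Introduction

Many learning problems come with far more measured variables than observations. A common way to make them tractable is to assume that the response depends on a few linear combinations of a few variables, with the form of the dependence left unspecified. This is the sparse multi-index model. It is a standard tool for dimension reduction (Li, 1991) and a main testing ground for theories of feature learning (see Bruna and Hsu, 2025, for a survey).

For isotropic Gaussian covariates, the sample size needed by efficient algorithms is governed by an integer $s$ attached to the link. It is called the generative exponent for one index (Damian et al., 2024) and the generative leap exponent for several (Damian et al., 2025). Without sparsity, the threshold is $p^{\max(1,s/2)}$. For a single $k$-sparse index with $k=o(\sqrt p)$, Chen et al. (2025) showed that it is $k^s$ up to logarithmic factors, with a lower bound for statistical queries.

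Isotropy is a serious restriction in the sparse case. When $n\ll p$, a general covariance matrix cannot be estimated well enough to whiten the data, and whitening would destroy sparsity anyway. In this paper we ask whether the rate $k^s$ survives when the covariance is unknown and unstructured. We show that it does, for every exponent and any fixed number of indices. We also identify a finer quantity that can be much smaller than $k^s$ when covariates are correlated or coefficients are unequal.

Our work relates to three lines of research: (i) sparse index models with a general design, (ii) higher-order methods with a known design, and (iii) guarantees that adapt to the instance.

In the first line, the Lasso and sparse sliced inverse regression allow an unknown covariance, but need a signal in the first moment (Plan and Vershynin, 2016, Lin et al., 2019). Qian et al. (2019) and Tang et al. (2020) also use second moments, under regularity conditions on the covariance. These methods do not apply when the first informative moment has order three or more.

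In the second line, Neykov et al. (2020), Vural and Erdogdu (2024) and Chen et al. (2025) work with an isotropic design. Yang et al. (2017) assume that the density of the design is known.

In the third line, a spike in the covariance that is aligned with the index is known to help gradient methods (Ba et al., 2023, Mousavi-Hosseini et al., 2023). Unequal coefficients are known to help in isotropic sparse phase retrieval, where $s=2$ (Wu and Rebeschini, 2021, Cai et al., 2023, Xu et al., 2025).

To summarize, we make two contributions. The first is a polynomial-time procedure whose sample size depends on the design and the coefficients only through one scalar function. To our knowledge, no earlier polynomial-time guarantee covers $s\ge3$, an unknown general covariance, and $n\ll p$. The second is a lower bound showing that this dependence is sharp, up to logarithmic factors, within the low-degree framework.

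### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\|v\|_\Sigma=(v^T\Sigma v)^{1/2}$. The Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is the unit ball of $\mathbb R^r$. The convex hull of a set together with its negative is denoted $\operatorname{aconv}$. The support function of a compact set $\mathcal A$ is $h_{\mathcal A}(g)=\max_{x\in\mathcal A}g^Tx$. The monic Hermite polynomials are $\mathrm{He}_j$, and $\mathrm i=\sqrt{-1}$. Inside a multilinear form, $u^l$ stands for $l$ copies of the argument $u$. We assume $p\ge2$.

## 2 Methodology

Section 2.1 sets up the model. Section 2.2 explains how one direction is estimated, and Section 2.3 assembles these estimates into an algorithm.

### 2.1 Preliminaries

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where

$$X\sim\mathcal N(0,\Sigma),\qquad Z=W^TX\in\mathbb R^r,\qquad Y\perp X\mid Z. \tag{1}$$

We normalize $W$ so that $W^T\Sigma W=I_r$. The law of $(Z,Y)$ is called the *link*. Put $\Gamma=W^T\Sigma$, so that $\Gamma v=\operatorname{Cov}(Z,v^TX)$ and $\|\Gamma v\|\le\|v\|_\Sigma$. The error of an estimate $\widehat W\in\mathbb R^{p\times r}$ is

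$$\operatorname{loss}(\widehat W)=\max_{\|z\|=1}\ \min_{c\in\mathbb R^r}\|Wz-\widehat Wc\|_\Sigma^2 .$$

This is the largest fraction of the variance of an index $z^TZ$ that $\widehat W^TX$ leaves unexplained.

Let $U$ be a proper subspace of $\mathbb R^r$, possibly $\{0\}$, with orthogonal projection $\Pi_U$. Let $s(U)$ be the least $j\ge1$ such that

$$E[\mathrm{He}_j(w^TZ)\mid Y,\Pi_UZ]\ne0\quad\text{for some unit vector }w\perp U.$$

The *generative leap exponent* of the link is $\max_U s(U)$ (Damian et al., 2025). For $r=1$ it is the generative exponent.

### 2.2 Estimation Procedure

Fix test functions $\phi_1,\dots,\phi_L:\mathbb R\to[-1,1]$. Let $X'$ be an independent copy of $X$ and let $Z'=W^TX'$. Define the symmetric multilinear forms

$$T_q(z_1,\dots,z_m)=\frac1{\sqrt{m!}}\,E\Big[\phi_q(Y)\prod_{t\in[m]}z_t^T(Z+\mathrm iZ')\Big].$$

Averaging the product over $Z'$ gives the Wick product of the variables $z_t^TZ$. This product is real and has second moment at most $m!\prod_t\|z_t\|^2$ (Janson, 1997, Chapter 3). Hence

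$$|T_q(z_1,\dots,z_m)|\le\prod_t\|z_t\|. \tag{2}$$

For arguments $(u^l,w^j)$ with $u,w$ orthonormal, the Wick product is $\mathrm{He}_l(u^TZ)\mathrm{He}_j(w^TZ)$.

These forms can be estimated without knowing $\Sigma$. For any $a_1,\dots,a_m\in\mathbb R^p$,

$$T_q(\Gamma a_1,\dots,\Gamma a_m)=\frac1{\sqrt{m!}}\,E\Big[\phi_q(Y)\operatorname{Re}\prod_{t\in[m]}a_t^T(X+\mathrm iX')\Big]. \tag{3}$$

To see this, write $a^TX=(\Gamma a)^TZ+a^T\xi$, where $\xi=X-\Sigma WZ$ is independent of $(Z,Y)$, and decompose $X'$ likewise. The law of $\xi+\mathrm i\xi'$ is invariant under multiplication by complex numbers of modulus one. Every monomial of positive degree in its coordinates therefore has mean zero.

We estimate (3) from $n_0$ pairs of observations, splitting them into blocks and taking the median of the block means.

The procedure keeps a list $\mathcal L$ of vectors called *anchors*. Initially $\mathcal L=\{e_1/2,\dots,e_p/2\}$, and anchors appended later are called *learned*. An *elementary probe* is a tuple

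$$\tau=(q,l,a_0,a_1,\dots,a_{j-1}),\qquad q\in[L],\quad 0\le l\le L,\quad j\in[s].$$

Here $a_1,\dots,a_{j-1}\in\mathcal L$, and $a_0$ is a learned anchor that is omitted when $l=0$. The tuple determines an unobserved vector $g_\tau\in\mathbb R^r$ through

$$g_\tau^Tz=T_q\big((\Gamma a_0)^l,\Gamma a_1,\dots,\Gamma a_{j-1},z\big).$$

For each $a\in\mathcal L$, identity (3) supplies an estimate $\widehat g_\tau(a)$ of $g_\tau^T\Gamma a$.

Let $\delta>0$ be a penalty parameter. A *probe* is a formal combination $\sum_{i\in[r]}\alpha_i\tau_i$ of elementary probes, with $\alpha_i\in(\delta/r)\mathbb Z$ and $\sum_i|\alpha_i|\le1$. Its vector $g$ and its estimates $\widehat g(a)$ are defined by linearity. For each probe we form

$$\widehat c=\big(2\widehat g(e_t/2)\big)_{t\in[p]},\qquad \widehat h=\max_{a\in\mathcal L}|\widehat g(a)|.$$

The vector $\widehat c$ estimates $\operatorname{Cov}(X,g^TZ)$. We look for a linear predictor of $g^TZ$ by solving

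$$\max_v\ \widehat c^{\,T}v-\delta\|v\|_1\qquad\text{subject to}\qquad\|v\|_{\widehat\Sigma}+\delta\|v\|_1\le1, \tag{4}$$

where $\widehat\Sigma$ is the average of $XX^T$ over $n_0$ separate observations. We write $\widehat v$ for a feasible point whose objective value is within $\delta$ of the maximum, and $\Lambda$ for that value.

**Relationship to related work.** Adding imaginary Gaussian noise to remove bias is a classical device from measurement error models (Stefanski, 1989). Here a second observation supplies that noise. Using learned directions to expose new ones follows Damian et al. (2025) and Diakonikolas et al. (2025). Starting from a single coordinate appears in Wu and Rebeschini (2021) and Cai et al. (2023). Our rule for extending the list, and its analysis by volume, are similar to the construction of barycentric spanners by Awerbuch and Kleinberg (2008).

### 2.3 Growing the List of Anchors

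The value $\Lambda$ measures how well $g^TZ$ can be predicted, while $\widehat h$ measures how well the current anchors predict it. We extend the list whenever the first is noticeably larger. Given a signal level $\gamma\in(0,1]$, set

$$\epsilon=\Big(\frac{\gamma}{30rL}\Big)^2,\qquad\kappa=\frac1r\Big(\frac{\gamma}{24r^2}\Big)^s. \tag{5}$$

**Algorithm 1.**

**Input:** the data, $r$, $s$, $\phi_1,\dots,\phi_L$, $\gamma$, a number of rounds $R\ge2$, and $\delta$.

**Initialization:** set $n_0=\lfloor n/(2R+1)\rfloor$, compute $\widehat\Sigma$, and set $\mathcal L=\{e_1/2,\dots,e_p/2\}$.

**For** each of at most $R$ rounds:

1. From $n_0$ unused pairs of observations, compute $(\widehat v,\Lambda,\widehat h)$ for every probe.
2. If some probe has $\Lambda>(1+\epsilon)(\widehat h+\delta)$, append its $\widehat v$ to $\mathcal L$ and start the next round.
3. Otherwise call a probe *strong* if $\Lambda\ge\kappa/2$. Choose $r$ strong probes minimizing $\max_{i\ne i'}|\widehat v_i^T\widehat\Sigma\widehat v_{i'}|$, return $\widehat W=(\widehat v_1,\dots,\widehat v_r)$, and stop.

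A round has at most $L(L+1)sR(p+R)^{s-1}$ elementary probes, and (4) is a second-order cone program. With the value of $\delta$ chosen below, the running time is polynomial in $n$ and $p$, with an exponent that depends only on $r$ and $s$.

## 3 Consistent Index Identification

We first introduce the quantity that controls the sample size. For $b\ge1$, define

$$K_b=\{v:\|v\|_\Sigma\le1,\ \|v\|_1\le b\},\qquad\rho(b)=\min_{\|z\|=1}\ \max_{v\in K_b}z^T\Gamma v.$$

We call $\rho$ the *correlation profile*. Let

$$b_\epsilon=\min\{b\ge1:\rho(b)\ge1-\epsilon\},\qquad N=\max_{1\le b\le b_\epsilon}\frac{b^2}{\rho(b)^{2s}}, \tag{6}$$

and put $B=\max_{\|z\|=1}\|Wz\|_1$.

**Lemma 1.** *Suppose that the diagonal entries of $\Sigma$ are at most one.*

*(a) We have $B\ge1$. The profile is continuous and nondecreasing, and $\min(1,b/B)\le\rho(b)\le1$.*

*(b) $\rho(1)^{-2s}\le N\le B^2\rho(1)^{-2(s-1)}\le B^{2s}$.*

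*(c) If the nonzero rows of $W$ lie in a set $S$ of size $k$ and $\Sigma_{SS}\succeq\mu I$, then $B^2\le k/\mu$.*

Our results use two assumptions.

**A1 (Distribution).** The data follow (1), and the diagonal entries of $\Sigma$ are at most one.

**A2 (Link).** For every proper subspace $U\subset\mathbb R^r$, there are $q\in[L]$, $0\le l\le L$, $j\in[s]$, and unit vectors $u\in U$ and $w\perp U$ such that

$$|T_q(u^l,w^j)|\ge\gamma.$$

The vector $u$ is not needed when $l=0$.

The condition on $\Sigma$ in A1 only fixes the scale. The matrix may be dense or singular, and its largest eigenvalue may be of order $p$. Assumption A2 is a quantitative form of the leap exponent, and one fixed sequence of test functions serves for all links.

**Lemma 2.** *Let $y_1,y_2,\dots$ enumerate the rationals, and let $\phi_q(y)=\mathbb I\{y\le y_q\}$. Every link with generative leap exponent at most $s$ satisfies A2 for some $L$ and $\gamma>0$ that depend only on the link.*

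Thus the algorithm needs no information about the link beyond $r$, upper bounds on $s$ and $L$, and a lower bound on $\gamma$. We can now state our main result.

**Theorem 3.** *Suppose that A1 and A2 hold. There are constants $C_0,\dots,C_3$, depending only on $(r,s,L,\gamma)$, with the following property. Let*

$$R\ge C_1\log(2N),\qquad n\ge C_2\,N R\log(pR),\qquad\delta=C_0\sqrt{\log(pR)/n_0}.$$

*Then, with probability at least $1-1/p$, Algorithm 1 returns $\widehat W$ with $\operatorname{loss}(\widehat W)\le0.01$ and*

$$\operatorname{loss}(\widehat W)\le C_3\min_{b\ge1}\{1-\rho(b)+b\delta\}.$$

The proof is in Appendix A.1. Its main difficulty is that anchors can be correlated with different index directions on very different scales. A weak informative component of a probe can then be hidden by a much larger uninformative one. Lemma 10 shows that some linear combination of probes always makes progress.

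The algorithm need not know the profile. Taking $R\asymp\log n$ works for every instance with $n\gtrsim N\log n\,\log(p\log n)$. Combining Theorem 3 with Lemma 1, and taking $b=B$ in the error bound, gives the following.

**Corollary 4.** *Under A1 and A2, with $R\asymp\log(2B)$, loss at most $\zeta$ is attained with probability at least $1-1/p$ from*

$$n=\mathcal O\big((B^{2s}+B^2/\zeta^2)\,R\log(pR)\big)$$

*observations. In the setting of Lemma 1(c), one may replace $B^2$ by $k/\mu$.*

Up to logarithmic factors, this is the rate that Chen et al. (2025) obtained for one index and $\Sigma=I$. Corollary 4 places no condition on the correlations that involve inactive covariates. The first-order methods of Section 1 do not pay the factor $R$, which comes from sample splitting.

For a well-conditioned design, a final Dantzig selector step (Candès and Tao, 2007) gives the familiar rate of sparse linear regression. Using $3n$ further observations, recompute $\widehat\Sigma$ from $n$ of them and the vectors $\widehat c_1,\dots,\widehat c_r$ of the selected probes from the other $n$ pairs. Let $\delta'=C\sqrt{\log p/n}$ for a large constant $C$, and let $\widetilde W$ have columns

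$$\widetilde v_i\in\arg\min\{\|v\|_1:\|\widehat\Sigma v-\widehat c_i\|_\infty\le2\delta'\}.$$

**Proposition 5.** *In the setting of Theorem 3, suppose that $W$ has at most $k$ nonzero rows and $\Sigma\succeq\mu I$. With probability at least $1-2/p$,*

$$\operatorname{loss}(\widetilde W)\le C'\,\frac{k\log p}{\mu n},$$

*where $C'$ depends only on $(r,s,L,\gamma)$.*

The proof is in Appendix A.2.

## 4 Construction of a Lower Bound

We now show that $N$ also appears as a computational barrier, even when $\Sigma=I$ and the link is known.

Fix any link with leap exponent $s$, and a subspace $U$ with $s(U)=s$. Rotate $\mathbb R^r$ so that $Z=(Z_\perp,Z_U)$, where $Z_\perp\in\mathbb R^{r'}$ holds the coordinates orthogonal to $U$. Fix any unit vector $\theta\in\mathbb R^k$ with $|\theta_1|\ge\dots\ge|\theta_k|>0$.

The design consists of $p=(r-r')k+r'd$ independent standard normal variables. They form groups $V^{(1)},\dots,V^{(k)}\in\mathbb R^{r-r'}$ and $X^{(1)},\dots,X^{(d)}\in\mathbb R^{r'}$. For an injection $\pi:[k]\to[d]$, put

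$$Z_U=\sum_{i\in[k]}\theta_iV^{(i)},\qquad Z_\perp=\sum_{i\in[k]}\theta_iX^{(\pi(i))}.$$

This is an instance of (1), and its profile does not depend on $\pi$. Fix $\epsilon\in(0,1/2]$, let $b$ attain the maximum in (6), and set $k_0=\min(k,\lfloor b^2/r\rfloor)$.

We call the responses, the groups $V^{(i)}$, and $X^{(1)},\dots,X^{(k_0)}$ *public*. The remaining groups are *hidden*. Consider two laws for the sample.

- Under $\mathbb P_1$, the injection $\pi$ fixes $1,\dots,k_0$ and is otherwise uniformly random.
- Under $\mathbb P_0$, the public data have the same law as under $\mathbb P_1$, and the hidden groups are independent standard normal noise.

An estimate supported on public covariates has loss at least $\sum_{i>k_0}\theta_i^2$. Under the conditions below, this is at least $\epsilon$. Accurate estimation therefore requires finding signal among the hidden groups.

A statistic has *coordinate degree* at most $D$ if it is a sum of functions in $L^2(\mathbb P_0)$, each depending on the public data and on at most $D$ hidden groups, across all $n$ observations (see Hopkins, 2018, Kunisky, 2024). This class contains all polynomials of degree $D$ in the design whose coefficients are bounded functions of the responses.

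**Theorem 6.** *There is a constant $c>0$, depending only on $(r,s,\epsilon)$, with the following property. Suppose that $k^2\le d$, $1\le D\le cN^{1/s}$, and*

$$n\le c\,D^{-(s-1)}\,N\log(d/k^2).$$

*Then every statistic $f$ of coordinate degree at most $D$ satisfies*

$$(E_1f-E_0f)^2\le\big(e^{k/\sqrt d}-1\big)\operatorname{var}_0(f).$$

The proof is in Appendix A.3. When $k\le p^{1/2-\Omega(1)}$, the factor on the right tends to zero. For bounded $D$ the barrier is then of order $N\log p$, which is within a factor $\log(2N)$ of Theorem 3. For polylogarithmic $D$, the two bounds agree up to polylogarithmic factors.

Theorem 6 is unconditional for the stated class of statistics. Like other low-degree bounds, it is evidence rather than proof that all polynomial-time algorithms fail.

## 5 Illustrative Examples

We evaluate $N$ in three single-index examples, writing $w$ for the only column of $W$.

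**Equal coefficients.** Let $\Sigma=I$ and let $w$ have $k$ entries of magnitude $k^{-1/2}$. Then $\rho(b)=\min(1,b/\sqrt k)$ and $N=k^s$. Thus Theorem 6 matches the exponent in Corollary 4.

**Correlated covariates.** Let $\Sigma=(1-\nu)I+\nu\mathbf 1\mathbf 1^T$ with $\nu\in(0,1)$ fixed, and let $w$ be $k$-sparse with $k<p$. An inactive covariate has covariance $\nu\mathbf 1^Tw$ with the index, so $\rho(1)\ge\nu|\mathbf 1^Tw|$. If $|\mathbf 1^Tw|$ is bounded away from zero, as is typical for equal magnitudes with random signs, Lemma 1 gives $N=\mathcal O(k)$ for every $s$. A constant correlation therefore reduces the sample size from $k^s$ to nearly linear in $k$.

**Decaying coefficients.** Let $\Sigma=I$ and $|w_i|\propto i^{-\alpha}$ for $i\le k$, where $0\le\alpha<1/2$. For $m=\lfloor b^2\rfloor\le k$, let $w_{[m]}$ denote the first $m$ entries. Then

$$\|w_{[m]}\|\le\rho(b)\le\|w_{[m]}\|+b\max_{i>m}|w_i|\le3\|w_{[m]}\|.$$

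Hence $\rho(b)^2\asymp(b^2/k)^{1-2\alpha}$ and $b_\epsilon\asymp\sqrt k$, which gives

$$N\asymp k^{\max\{1,\ s(1-2\alpha)\}}.$$

Theorems 3 and 6 place a transition at $\alpha=(s-1)/(2s)$. From that point on, the sample size is nearly linear in $k$.

## 6 Discussion

We have shown that an unknown Gaussian covariance costs at most logarithmic factors when learning sparse multi-index models, compared with the isotropic problem that has the same $\ell_1$ bound. The correlation profile also quantifies when dependence among covariates, or unequal coefficients, make the problem easier.

Several questions remain. We do not know whether the factor $\log(2N)$ can be removed. The lower bound concerns isotropic designs with $k^2\ll p$, and a particular correlated design may be easier than its profile suggests. Finally, the enumeration of probes is polynomial but expensive, and a practical method would need to select them more economically.

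## A Proofs

### A.1 Proof of Theorem for Consistent Index Recovery

In each round, define two symmetric convex subsets of $\mathbb R^r$:

$$\mathcal A=\operatorname{aconv}\{\Gamma a:a\in\mathcal L\},\qquad\mathcal G=\operatorname{aconv}\{g_\tau:\tau\text{ an elementary probe}\}.$$

The proof has four steps.

**Step 1:** Control the sampling errors and the solutions of (4) (Lemmas 7 and 8).

**Step 2:** Show that each appended anchor increases the volume of $\mathcal A$ by a fixed factor, so that the algorithm stops (Lemma 9).

**Step 3:** Show that $\mathcal G$ contains a ball of constant radius when it stops (Lemma 10).

**Step 4:** Deduce that the selected probes recover the index space (Lemma 11).

Lemma 7 fixes $C_0$. We then take $C_2$ so large that $12\delta\sqrt N\le\epsilon\kappa$. By (6), this gives

$$12\delta b\le\epsilon\kappa\,\rho(b)^s\qquad\text{for }1\le b\le b_\epsilon. \tag{7}$$

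Theorem 3 follows from Lemmas 7, 9 and 11, because $8r\epsilon<0.01$.

**Lemma 7.** *Use $\lceil C\log(pR)\rceil$ blocks in each median, for a sufficiently large constant $C$. If $C_0$ and $C_2$ are large enough, then with probability at least $1-1/p$,*

$$\big|\|v\|_{\widehat\Sigma}-\|v\|_\Sigma\big|\le\delta\|v\|_1\quad\text{for all }v\in\mathbb R^p, \tag{8}$$

*and in every round $|\widehat g(a)-g^T\Gamma a|\le\delta/4$ for all probes and all $a\in\mathcal L$.*

*Proof.* We use the matrix deviation inequality (Liaw et al., 2017). Let $G$ be an $n_0\times p$ standard Gaussian matrix, $\xi$ a standard Gaussian vector, and $\mathcal T\subset\mathbb R^p$ a bounded set. For an absolute constant $C''$, with probability at least $1-2e^{-t^2}$,

$$\sup_{x\in\mathcal T}\big|\|Gx\|-\sqrt{n_0}\|x\|\big|\le C''\Big(E\sup_{x\in\mathcal T}|\xi^Tx|+t\sup_{x\in\mathcal T}\|x\|\Big).$$

Take $\mathcal T=\{\Sigma^{1/2}v:\|v\|_1\le1\}$. Its radius is at most one, and the expectation equals $E\|X\|_\infty\le\sqrt{2\log(2p)}$. By homogeneity, (8) holds with probability at least $1-1/(2p)$.

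Condition on a value of $\widehat\Sigma$ satisfying (8) and on all earlier rounds. Every anchor then has $\|a\|_\Sigma\le1$, by A1 or by the constraint in (4). By Hölder's inequality, the second moment of the summand in (3) is at most $E(\chi^2_2)^m/m!=2^m\le2^{L+s}$.

With $M$ blocks, the inequalities of Chebyshev and Hoeffding show that the median has error at most $2(2^{L+s}/\lfloor n_0/M\rfloor)^{1/2}$, except with probability $e^{-M/8}$. A round uses at most $L(L+1)sR(p+R)^s$ medians. A union bound over medians and rounds proves the claim for elementary probes. It extends to all probes because $\sum_i|\alpha_i|\le1$. □

From now on we work on the event of Lemma 7. There $\mathcal A\subseteq\mathbb B$, and (2) gives $\mathcal G\subseteq\mathbb B$. Every probe satisfies

$$\|\widehat c-\Gamma^Tg\|_\infty\le\delta/2,\qquad|\widehat h-h_{\mathcal A}(g)|\le\delta/4. \tag{9}$$

Moreover,

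$$\text{every point of }\mathcal G\text{ is within distance }\delta\text{ of the vector of a probe.} \tag{10}$$

Indeed, for $g\in\mathcal G$, the linear program $\min\{\sum_\tau|\alpha_\tau|:\sum_\tau\alpha_\tau g_\tau=g\}$ has value at most one. It has a basic optimal solution with at most $r$ nonzero coefficients. Rounding these toward zero to multiples of $\delta/r$ proves (10).

**Lemma 8.** *For every probe, $\|\widehat v\|_\Sigma\le1$, and for every $b\ge1$,*

$$\rho(b)\|g\|-5\delta b\ \le\ \Lambda\ \le\ g^T\Gamma\widehat v-\frac\delta2\|\widehat v\|_1.$$

*Proof.* The norm bound follows from (8), and the upper bound on $\Lambda$ follows from (9).

For the lower bound, choose $v\in K_b$ with $g^T\Gamma v\ge\rho(b)\|g\|$. By (8), the point $v/(1+2\delta b)$ is feasible. By (9), its objective value is at least $x/(1+2\delta b)$, where $x=\rho(b)\|g\|-\tfrac32\delta b$. Since $x\le1$, this is at least $x-2\delta b$. Solving (4) approximately loses at most $\delta\le\delta b$ more. □

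**Lemma 9.** *At most $2r(3/\epsilon)^r\log(2N)$ anchors are appended. In particular, the algorithm reaches its step 3 if $C_1=2r(3/\epsilon)^r+2$.*

*Proof.* By A1, $\|v\|_\Sigma\le\|v\|_1$, so $K_1$ is the unit $\ell_1$ ball. Initially, therefore,

$$\mathcal A=\tfrac12\Gamma K_1\supseteq\tfrac12\rho(1)\mathbb B. \tag{11}$$

Suppose that $\widehat v$ is appended, and put $x=\Gamma\widehat v$. Lemma 8 and (9) give $g^Tx\ge\Lambda>(1+\epsilon)h_{\mathcal A}(g)$. Let $\beta=\epsilon/3$. The new hull contains $(1-\beta)x+\beta\mathcal A$, and every point $y$ of this set satisfies

$$g^Ty>\big((1-\beta)(1+\epsilon)-\beta\big)h_{\mathcal A}(g)\ge h_{\mathcal A}(g).$$

The set is thus disjoint from $\mathcal A$, and the volume is multiplied by at least $1+\beta^r\ge\exp(\beta^r/2)$.

Since $\mathcal A$ stays inside $\mathbb B$, its volume can grow by a total factor of at most $(2/\rho(1))^r$. This is at most $(2N)^r$ by Lemma 1(b). □

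**Lemma 10.** *In a round in which no anchor is appended, $\kappa\mathbb B\subseteq\mathcal G$.*

*Proof.* In such a round every probe has $\Lambda\le(1+\epsilon)(\widehat h+\delta)$. Combine this with Lemma 8, (9) and (10). Since $h_{\mathcal A}$ is 1-Lipschitz, we obtain

$$\rho(b)\|g\|\le(1+\epsilon)h_{\mathcal A}(g)+12\delta b\qquad\text{for all }g\in\mathcal G,\ b\ge1.$$

Together with (7), this gives two inequalities for every $g\in\mathcal G$:

$$(1-\epsilon)\|g\|\le(1+\epsilon)h_{\mathcal A}(g)+\epsilon\kappa, \tag{12}$$

$$t\|g\|\le2h_{\mathcal A}(g)+\kappa t^s\qquad\text{for }0<t\le1/2. \tag{13}$$

For (12), take $b=b_\epsilon$. For (13) with $t\ge\rho(1)$, use continuity to choose $b\in[1,b_\epsilon]$ with $\rho(b)=t$. For $t<\rho(1)$, use (11).

*A basis adapted to both sets.* By John's theorem (John, 1948), applied within the linear span of each set, there are symmetric positive semidefinite matrices $F_1,F_2$ such that

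$$F_1\mathbb B\subseteq\mathcal A\subseteq\sqrt rF_1\mathbb B,\qquad F_2\mathbb B\subseteq\mathcal G\subseteq\sqrt rF_2\mathbb B.$$

By (11), $F_1$ is invertible. Take a singular value decomposition $F_1F_2=\sum_{i\in[r]}\sigma_io_i\tilde o_i^T$, and set $x_i=F_1o_i$ and $y_i=F_1^{-1}o_i$. The families $(x_i)$ and $(y_i)$ are dual bases of $\mathbb R^r$. Since $F_2\tilde o_i=\sigma_iy_i$ and $F_2x_i=\sigma_i\tilde o_i$, we have

$$x_i\in\mathcal A,\qquad h_{\mathcal A}(y_i)\le\sqrt r,\qquad\sigma_iy_i\in\mathcal G,\qquad h_{\mathcal G}(x_i)\le\sqrt r\,\sigma_i. \tag{14}$$

Also $\sigma_i=x_i^T(\sigma_iy_i)\le1$. Define

$$I=\{i:\sigma_i>r\kappa\},\qquad U=\operatorname{span}\{y_i:i\in I\}.$$

*Directions in $U$ have been learned.* A unit vector $u\in U$ has the expansion $u=\sum_{i\in I}(x_i^Tu)y_i$, with $|x_i^Tu|\le1$. By (14) and the definition of $I$,

$$\kappa u\in\mathcal G. \tag{15}$$

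Applying (12) to $\kappa u$ gives $h_{\mathcal A}(u)\ge1-3\epsilon$. So there is an anchor $a_0$ and a sign such that $\tilde u=\pm\Gamma a_0$ satisfies $u^T\tilde u\ge1-3\epsilon$. Consequently

$$\|u-\tilde u\|\le\sqrt{6\epsilon}. \tag{16}$$

The anchor $a_0$ is a learned one, because every initial anchor has $\|\Gamma a\|\le1/2$.

*The remaining dual vectors are controlled.* Let $i\notin I$ and $\sigma_i>0$. Apply (13) with $g=\sigma_iy_i$ and $t=\frac12(\sigma_i/(r\kappa))^{1/s}\le\frac12$. By (14), this gives $t\sigma_i\|y_i\|\le3\sqrt r\,\sigma_i$. Using (5), we get

$$\sigma_i^{1/s}\|y_i\|\le6\sqrt r\,(r\kappa)^{1/s}=\frac{\gamma}{4r^{3/2}}. \tag{17}$$

The same bound is trivial when $\sigma_i=0$.

*The subspace $U$ cannot be proper.* Suppose that it is, and take $q,l,j,u,w$ from A2. If $l\ge1$, let $\tilde u$ be as in (16). Consider the symmetric $j$-linear form

$$S(z_1,\dots,z_j)=T_q(\tilde u^{\,l},z_1,\dots,z_j).$$

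Whenever $z_1,\dots,z_{j-1}\in\mathcal A$, the vector $S(z_1,\dots,z_{j-1},\cdot)$ lies in $\mathcal G$. This follows from the definition of elementary probes and multilinearity. By symmetry, any argument of $S$ may be placed last. Hence (14) yields

$$|S(x_{i_1},\dots,x_{i_j})|\le\sqrt r\min_{t\in[j]}\sigma_{i_t}\le\sqrt r\prod_{t\in[j]}\sigma_{i_t}^{1/s},$$

where the last step uses $j\le s$ and $\sigma_i\le1$. Since $w\perp U$, we have $w=\sum_{i\notin I}(y_i^Tw)x_i$. Expanding and applying (17),

$$|S(w^j)|\le\sqrt r\Big(\sum_{i\notin I}\sigma_i^{1/s}\|y_i\|\Big)^j\le\sqrt r\Big(\frac{\gamma}{4\sqrt r}\Big)^j\le\frac\gamma4.$$

On the other hand, (2) and (16) give

$$|T_q(u^l,w^j)-S(w^j)|\le L\sqrt{6\epsilon}\le\gamma/12.$$

Together these bounds contradict $|T_q(u^l,w^j)|\ge\gamma$. Therefore $U=\mathbb R^r$, and (15) proves the lemma. □

**Lemma 11.** *Let $\Delta=\min_{b\ge1}\{1-\rho(b)+10\delta b/\kappa\}$. Then $\Delta\le2\epsilon$, and the output satisfies $\operatorname{loss}(\widehat W)\le4r\Delta$.*

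*Proof.* Taking $b=b_\epsilon$ and using (7) gives $\Delta\le2\epsilon$.

Consider a strong probe. By Lemma 8, $\|g\|\ge\Lambda\ge\kappa/2$, and hence $\Lambda\ge(1-\Delta)\|g\|$. Let $z=g/\|g\|$. The upper bound in Lemma 8 then gives $z^T\Gamma\widehat v\ge1-\Delta$ and

$$\|\widehat v-Wz\|_\Sigma^2\le2\Delta,\qquad\delta\|\widehat v\|_1\le2\Delta. \tag{18}$$

For two strong probes, apply (8) to $\widehat v\pm\widehat v'$ and polarize. This gives $|\widehat v^T(\widehat\Sigma-\Sigma)\widehat v'|\le16\Delta$. With (18),

$$|\widehat v^T\widehat\Sigma\widehat v'-z^Tz'|\le16\Delta+2\sqrt{2\Delta}\le6\sqrt\epsilon. \tag{19}$$

Next we exhibit a good choice of $r$ probes. By Lemma 10 and (10), for each coordinate vector $e_i$ of $\mathbb R^r$ there is a probe with $\|g-\kappa e_i\|\le\delta\le\epsilon\kappa/12$. It is strong, since Lemma 8 and (7) give

$$\Lambda\ge(1-\epsilon)(\kappa-\delta)-5\delta b_\epsilon\ge\kappa/2.$$

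Its direction is within $\epsilon/6$ of $e_i$. The directions of these $r$ probes therefore have pairwise inner products of magnitude at most $\epsilon/3$.

By (19) and the selection rule, the directions $z_1,\dots,z_r$ of the selected probes satisfy

$$|z_i^Tz_{i'}|\le12\sqrt\epsilon+\epsilon/3\le\frac1{2r}\qquad(i\ne i').$$

Their Gram matrix thus has smallest eigenvalue at least $1/2$. So every unit vector can be written as $\sum_ic_iz_i$ with $\|c\|^2\le2$. For any $v_1,\dots,v_r$, the Cauchy–Schwarz inequality now gives

$$\operatorname{loss}\big((v_1,\dots,v_r)\big)\le2\sum_{i\in[r]}\|v_i-Wz_i\|_\Sigma^2. \tag{20}$$

Substituting (18) finishes the proof. □

### A.2 Proof of Proposition 5

Condition on the first stage and on the event of Lemma 7. Let $g_1,\dots,g_r$ be the vectors of the selected probes. With probability at least $1-1/p$, the new sample satisfies (8) with $\delta'$ in place of $\delta$, together with

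$$\|\widehat c_i-\Sigma Wg_i\|_\infty\le\delta',\qquad\|(\widehat\Sigma-\Sigma)Wg_i\|_\infty\le\delta'\qquad(i\in[r]).$$

The first two statements follow as in Lemma 7. The third follows from Bernstein's inequality for products of Gaussian variables of variance at most one, since $n\gtrsim\log p$.

If $4\delta'\sqrt{k/\mu}>1$, the claim is trivial because the loss is at most one. Otherwise we argue as in Bickel et al. (2009). The vector $Wg_i$ is feasible and $k$-sparse, so $\eta=\widetilde v_i-Wg_i$ satisfies

$$\|\eta\|_1\le2\sqrt{k/\mu}\,\|\eta\|_\Sigma,\qquad\|\widehat\Sigma\eta\|_\infty\le4\delta'.$$

By (8), $\|\eta\|_{\widehat\Sigma}\ge\|\eta\|_\Sigma/2$. Hence $\|\eta\|_\Sigma^2/4\le4\delta'\|\eta\|_1$, which gives $\|\eta\|_\Sigma\le32\delta'\sqrt{k/\mu}$.

Rescaling columns does not change the loss. Apply (20) with $v_i=\widetilde v_i/\|g_i\|$, and use $\|g_i\|\ge\kappa/2$. □

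### A.3 Proof of Theorem for the Lower Bound

We bound the information carried by a few hidden groups, using Lemma 12 below, and then sum over the possible groups. Write $\rho=\rho(b)$ and $\rho_0^2=\sum_{i\le k_0}\theta_i^2$.

We take $c<1/4$, so that $N>4^s$. This excludes the case $\rho(1)>1-\epsilon$, and therefore $\rho\le1-\epsilon$. We claim that

$$\rho_0\le\rho,\qquad\theta_i^2\le2r\rho^2/b^2\quad\text{for }i>k_0. \tag{21}$$

Fix a unit vector $z$. If $k_0\ge1$, keep only the entries of $Wz$ that correspond to $\theta_1,\dots,\theta_{k_0}$, and normalize. The result has at most $rk_0\le b^2$ nonzero entries, so it lies in $K_b$. Its inner product with $Wz$ is $\rho_0$. Thus $\rho_0\le\rho<1$, which forces $k_0=\lfloor b^2/r\rfloor\ge b^2/(2r)$. Now $\theta_i^2\le\rho_0^2/k_0$ gives (21).

If $k_0=0$, keep the entries that correspond to $\theta_1$ and rescale them to norm $b/\sqrt r$. This shows that $\rho\ge b|\theta_1|/\sqrt r$, and (21) follows again.

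Let $J$ be a set of $m\le D$ hidden groups contained in the range of $\pi$, and put $\omega^2=\sum_{i:\pi(i)\in J}\theta_i^2$. By (21), for small enough $c$,

$$\omega^2\le2rm\rho^2/b^2\le2rDN^{-1/s}\le\epsilon/2,\qquad\rho_0^2+\omega^2\le3rD\rho^2.$$

For one observation, define

$$A=\rho_0^{-1}\sum_{i\le k_0}\theta_iX^{(i)},\qquad G=\omega^{-1}\sum_{i:\pi(i)\in J}\theta_iX^{(\pi(i))}.$$

If $k_0=0$, let $A$ be an independent standard normal vector. Apart from $(Y,Z_U,A,G)$, the public data and the groups in $J$ consist of independent Gaussian residuals that have the same law under both hypotheses.

Fix $\pi$, and consider the likelihood ratio of the public data and the groups in $J$ over all $n$ observations. By Lemma 12, its second moment under $\mathbb P_0$ is at most

$$\big(1+CmD^{s-1}/N\big)^n\le(d/k^2)^{m/2}, \tag{22}$$

provided that $c$ is small enough.

Now take the Hoeffding decomposition of $f$ under $\mathbb P_0$, conditionally on the public data:

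$$f=\sum_{|J|\le D}f_J.$$

The terms are orthogonal. Each $f_J$ depends on the public data and the groups in $J$, and has mean zero when any one of those groups is integrated out. The decomposition remains valid under $\mathbb P_1$. Indeed, it can be performed on each summand of $f$ separately, and the relevant marginal laws are absolutely continuous by (22).

We have $E_1f_\emptyset=E_0f$. Given $\pi$, the mean of $f_J$ is zero unless $J$ is contained in the range of $\pi$. This event has probability at most $(k/d)^{|J|}$. By (22) and two applications of the Cauchy–Schwarz inequality,

$$(E_1f-E_0f)^2\le\operatorname{var}_0(f)\sum_{m\ge1}\frac{d^m}{m!}\Big(\frac kd\Big)^{2m}\Big(\frac d{k^2}\Big)^{m/2}=\big(e^{k/\sqrt d}-1\big)\operatorname{var}_0(f).$$

This proves the theorem, given the following lemma.

**Lemma 12.** *Let $\rho_0\le1-\epsilon$, $0<\omega^2\le\epsilon/2$, and $\rho_1^2=\rho_0^2+\omega^2$. Suppose that*

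$$Z_\perp=\rho_0A+\omega G+\sqrt{1-\rho_1^2}\,\xi,$$

*where $A,G,\xi,Z_U$ are independent standard normal vectors. Let $Y$ be generated from $Z$ by the link, and put $\widetilde Y=(Y,Z_U)$. Let $\chi^2$ be the chi-squared divergence of the law of $(\widetilde Y,A,G)$ from the product of the laws of $(\widetilde Y,A)$ and $G$. Then*

$$\chi^2\le C\omega^2\rho_1^{2(s-1)},$$

*where $C$ depends only on $(r,s,\epsilon)$.*

*Proof.* First suppose that $\rho_1>1/(8r)$. By data processing, replacing $\widetilde Y$ by $Z_\perp$ can only increase the divergence. Given $A$, corresponding coordinates of $Z_\perp$ and $G$ have squared correlation $\omega^2/(1-\rho_0^2)\le\omega^2/\epsilon\le1/2$. Hence

$$\chi^2\le(1-\omega^2/\epsilon)^{-r}-1\le2^{r+1}\omega^2/\epsilon.$$

This suffices, because $\rho_1$ is bounded below.

Now suppose that $\rho_1\le1/(8r)$. Let $H_\alpha$ be the orthonormal Hermite basis on $\mathbb R^{r'}$, and let

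$$M_t(z,a)=\sum_\alpha t^{|\alpha|}H_\alpha(z)H_\alpha(a)$$

be the Mehler kernel. Take as reference measure the product of the laws of $\widetilde Y$, $A$ and $G$. All norms below refer to this measure. The two laws being compared have densities

$$\ell_0=E[M_{\rho_0}(Z_\perp,a)\mid\widetilde Y=y],\qquad\ell_1=E\Big[M_{\rho_1}\Big(Z_\perp,\frac{\rho_0a+\omega g}{\rho_1}\Big)\,\Big|\,\widetilde Y=y\Big].$$

By the Cauchy–Schwarz inequality, $\chi^2\le\|\ell_1-\ell_0\|_4^2\,\|\ell_0^{-1}\|_2$. Jensen's inequality and a Gaussian integral give

$$\|\ell_0^{-1}\|_2^2\le\Big(\frac{(1-\rho_0^2)^3}{1-9\rho_0^2}\Big)^{r'/2}\le2.$$

Next, expand $\ell_1-\ell_0=\sum_\alpha\psi_\alpha(y)Q_\alpha(a,g)$, where

$$\psi_\alpha(y)=E[H_\alpha(Z_\perp)\mid\widetilde Y=y],\qquad Q_\alpha(a,g)=\rho_1^{|\alpha|}H_\alpha\Big(\frac{\rho_0a+\omega g}{\rho_1}\Big)-\rho_0^{|\alpha|}H_\alpha(a).$$

We have $Q_0=0$. Also $\psi_\alpha=0$ for $1\le|\alpha|<s$, because $s(U)=s$.

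The second term of $Q_\alpha$ is the conditional mean of the first given $a$. For $m=|\alpha|\ge1$, it follows that

$$\|Q_\alpha\|_2^2=\rho_1^{2m}-\rho_0^{2m}\le m\omega^2\rho_1^{2(m-1)}.$$

Gaussian hypercontractivity states that $\|Q\|_4\le3^{m/2}\|Q\|_2$ for a polynomial $Q$ of degree at most $m$ (Janson, 1997, Chapter 5). With Jensen's inequality, it also gives $\|\psi_\alpha\|_4\le3^{m/2}$. There are at most $r^m$ multi-indices of degree $m$, and $3r\rho_1\le3/8$. Therefore

$$\|\ell_1-\ell_0\|_4\le\sum_{m\ge s}(3r)^m\sqrt m\,\omega\rho_1^{m-1}\le C\omega\rho_1^{s-1}.\qquad\square$$

### A.4 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) Since $\|v\|_\Sigma\le\|v\|_1$, we have $B\ge1$. For $b\le b'$, the inclusions $K_b\subseteq K_{b'}\subseteq(b'/b)K_b$ give monotonicity and continuity. Taking $v=\min(1,b/B)Wz$ gives the lower bound. The upper bound follows from $\|\Gamma v\|\le\|v\|_\Sigma$.

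(b) The first inequality is the case $b=1$ of (6). By (a), $b_\epsilon\le B$. For $b\le B$ we have $b/\rho(b)\le B$ and $\rho(b)\ge\rho(1)\ge1/B$. These give the other two inequalities.

(c) For a unit vector $z$, we have $\|Wz\|_1^2\le k\|Wz\|^2\le(k/\mu)\|Wz\|_\Sigma^2=k/\mu$. □

*Proof of Lemma 2.* Fix a proper subspace $U$. Choose $j\le s$ and a unit vector $w\perp U$ such that

$$F=E[\mathrm{He}_j(w^TZ)\mid Y,\Pi_UZ]\ne0.$$

Suppose that $T_q(u^l,w^j)=0$ for all $q$, all $l\ge0$ and all unit vectors $u\in U$. The constants and the functions $\mathrm{He}_l(u^T\cdot)$ span the polynomials on $U$, which are dense in Gaussian $L^2$. Hence

$$E\big[F\,\mathbb I\{Y\le y_q\}\mid\Pi_UZ\big]=0\qquad\text{for all }q.$$

So $F$ integrates to zero over every event $\{Y\le y_q,\ \Pi_UZ\in\mathcal O\}$ with $\mathcal O$ Borel. These events form a $\pi$-system that generates $\sigma(Y,\Pi_UZ)$. This forces $F=0$, a contradiction.

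Thus $T_q(u^l,w^j)\ne0$ for some $q,l,u$. Rotating $(U,u,w)$ by an orthogonal matrix close to the identity keeps at least half of this magnitude. Such rotations cover a neighborhood of $U$ in its Grassmannian. The Grassmannians of dimensions $0,\dots,r-1$ are compact, so finitely many of these neighborhoods cover all proper subspaces.

Take $L$ to be the largest value of $q$ or $l$ that occurs in this finite cover, and $\gamma$ to be half of the smallest magnitude. □
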